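# Worst-case matrix completion without incoherence or uniform sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fries et al. (2026) proposed to complete data from several domains by controlling the error in the worst domain. Their guarantee requires fully observed sources, an incoherent subspace and a target with few missing entries. We give a polynomial-time method that needs none of these. Suppose that some $k$-dimensional subspace of $\mathbb R^p$ approximates each of $E$ domains with mean squared error $\sigma^2$ per entry. From rows with $O(k)$ observed entries, and $\tilde O(k(p+E))$ entries in total, the method attains error $(1+\epsilon)\sigma^2$ on every mixture of the domains. Squared errors are clipped at any fixed multiple of $\sigma^2$, and some clipping is necessary. The rows need only have second moments. The law of the observation pattern is arbitrary, and it may depend on the domain and on the values up to a bounded likelihood ratio. Under bounded kurtosis and a common pattern law, the guarantee extends to the convex hull of the source covariances.

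The method also gives a new result for a single matrix. For every $n\times p$ matrix of rank $k$ with rows in random order, and every sampling distribution on its positions, $\tilde O(k(n+p)/\delta)$ entries suffice to recover a fresh entry with probability $1-\delta$. The dependence on the required precision is logarithmic.

## 1 Introduction

Data collected at different hospitals, field sites or time periods are usually both heterogeneous and incomplete. The gaps tend to be structured: an instrument records a whole group of variables, and sites own different instruments. We would like to learn one completion rule from such data that works in every domain and in new populations composed of them.

Fries et al. (2026) formalized this goal as worst-case matrix completion. They take the rank-$k$ subspace with the smallest worst-case reconstruction error and complete target rows by least squares. They prove that this rule is within a factor $1+\epsilon$ of the best such rule over the convex hull of the source covariances. The result assumes complete sources and a $\mu$-incoherent subspace. It allows at most $p\epsilon/(k\mu^2(2\epsilon+1))$ missing entries per target row, which is about 4% in their example. They leave open partially observed sources, domain-dependent observation mechanisms and better bounds.

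These questions meet an obstacle that is present even with one domain. Efficient methods whose error scales with the noise rely on nearly uniform sampling or on regularity of the subspace. Efficient methods for arbitrary sampling distributions have an error that scales with the size of the entries, and their sample size grows polynomially with the precision.

We show that one condition removes this obstacle: the pattern of a row should not depend too strongly on the values in that row. Under this condition, a simple online update of a covariance matrix competes with every rank-$k$ approximation.

### 1.1 Related work

**Worst-case low-rank approximation.** Worst-case objectives for complete data have been studied for fairness (Samadi et al., 2018; Tantipongpipat et al., 2019; Song et al., 2024) and for robustness (Wang et al., 2025; Fries et al., 2026). Our reweighting of domains is Hedge (Freund and Schapire, 1997), used as in collaborative learning (Blum et al., 2017; Nguyen and Zakynthinou, 2018). The new ingredient is the learner called in each round.

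**Completion at the noise level.** The classical theory assumes uniform sampling and incoherence (Candès and Recht, 2009; Hardt and Wootters, 2014). Kelner et al. (2023) complete most rows and columns without incoherence, from uniformly sampled entries. Zhu et al. (2022) allow heterogeneous patterns independent of the data. They prove geometric convergence in the noiseless case, given incoherence and a good initial estimate.

**Arbitrary sampling distributions.** Rank-constrained fitting generalizes from $\tilde O(k(n+p))$ entries under any sampling distribution (Srebro et al., 2004). It is computationally hard when the pattern and the values are chosen together (Peeters, 1996; Hardt et al., 2014). Convex methods need a number of entries polynomial in the inverse error (Srebro and Shraibman, 2005; Shamir and Shalev-Shwartz, 2014; Hazan et al., 2023). Hazan et al. (2015) allow arbitrary masks, under a regularity condition and with a quasi-polynomial sample size.

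**Covariance-based methods.** Completing data by fitting a covariance matrix is an old idea. Little (1988) uses a Student likelihood, and Xin and Wipf (2015) use a Gaussian one for rank minimization. Our update is mirror descent with the log-determinant regularizer (Kulis et al., 2009; Christiano, 2014). Our analysis compares it with an M-estimator of scatter (Maronna, 1976; Kent and Tyler, 1991), which plays a role similar to outlier removal in Dunagan and Vempala (2004).

### 1.2 Contributions and outline

Section 2 introduces the setting and the estimator. Section 3 gives a worst-case guarantee for partially observed sources with domain-dependent masks (Theorem 1). Section 4 shows that, for exactly low-rank rows and any pattern, the number of wrongly predicted entries is at most the number of degrees of freedom, up to constants and logarithms (Theorem 3). It also gives lower bounds.

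To our knowledge, this is the first polynomial-time method for arbitrary sampling distributions and arbitrary subspaces whose sample size is nearly optimal and logarithmic in the precision. Appendix A contains the proofs.

### 1.3 Notation

Data rows are written as column vectors. A mask is a set $S\subseteq[p]$ of observed coordinates. We write $x_S$ for the corresponding subvector and $C_S$ for the principal submatrix. The norm $\|\cdot\|$ is Euclidean, $\preceq$ is the semidefinite order, and $c$ denotes a universal constant whose value may change.

## 2 Completion from partially observed sources

### 2.1 Setting and motivation

**Setting 1 (Source domains with missingness).** In domain $e\in[E]$, a row $x\in\mathbb R^p$ is drawn from $P_e$, and a mask $S$ with $|S|\le s$ is drawn from $Q_e(\cdot\mid x)$. Let $D_e$ be the joint law of $(x,S)$. We can draw independent observations $(S,x_S)$ from each domain. Neither $P_e$ nor $Q_e$ is known.

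**Assumption 1 (Bounded selection).** There is $\Lambda\ge1$ such that $Q_e(S\mid x)\le\Lambda\,Q_{e'}(S\mid x')$ for all $e,e',x,x',S$.

Any common mask law that is independent of the rows satisfies this with $\Lambda=1$. Larger values allow the masks to depend on the domain and on the values, including the missing values. It suffices that the assumption holds after discarding some observed entries.

**Assumption 2 (Shared approximation).** There are $\rho,\sigma>0$, a $k$-dimensional subspace $U$ and measurable maps $u_e:\mathbb R^p\to U$ such that, for all $e$,
$$\mathbb E_{D_e}\|u_e(x)\|^2\le\rho^2,\qquad \mathbb E_{D_e}\|(x-u_e(x))_S\|^2\le s\sigma^2 .$$

This assumption only defines the benchmark $\sigma^2$. For example, $u_e$ may be the projection onto the worst-case principal subspace. The benchmark sees the complete row, and the residual $x-u_e(x)$ is arbitrary.

An *imputer* $f$ is a possibly randomized rule that predicts $x_j$ from $(j,\omega,x_\omega)$, where $j\notin\omega$. We evaluate it on held-out entries.

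**Definition 1 (Completion risk).** For a law $D$ of $(x,S)$ and a clipping level $\tau>0$, let
$$\mathcal L_\tau(f;D):=\frac1s\,\mathbb E_D\sum_{j\in S}\min\Big\{\big(x_j-f(j,S\setminus j,x_{S\setminus j})\big)^2,\ \tau\Big\}.$$

For uniformly random masks of size $s$, this is the mean clipped error on a missing entry. We take $\tau=\sigma^2/\delta$ with $\delta$ small.

**Example 1.** Let $x=(\xi,0,\dots,0)$, where $\xi$ has a large variance. The rows have rank one, so Assumption 2 holds for every $\sigma>0$. Yet the first entry cannot be predicted from the others. Incoherence excludes such distributions. Clipping instead admits them and charges $\tau$ for each unpredictable entry.

### 2.2 The estimator

Fix $\lambda>0$. A matrix $C\succ0$ defines the ridge imputer
$$f_C(j,\omega,x_\omega):=C_{j,\omega}(C_\omega+\lambda I)^{-1}x_\omega .$$
Let $K=K(C,S)$ be $(C_S+\lambda I)^{-1}$, padded with zeros to size $p\times p$. Define
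$$a(C,S,x):=x^\top Kx,\qquad d(C,S):=\operatorname{Tr}(CK).$$
Here $\lambda a$ is the penalized residual sum of squares of the ridge fit to $x_S$, and $d$ is its effective number of parameters. Both can be computed from the observed entries, as can $Kx$.

**Definition 2 (logdetMC).** Given $m\ge1$, $\lambda,\rho>0$ and a horizon $n$, set $J_1:=\frac{n}{m^2\rho^2}I$. For $t=1,\dots,n$, let $C_t:=J_t^{-1}$, $K_t:=K(C_t,S_t)$, $a_t:=x_t^\top K_tx_t$, and
$$J_{t+1}:=J_t+\frac1mK_t-\frac{K_tx_tx_t^\top K_t}{1+2a_t}.\tag{1}$$

The term $K_t/m$ shrinks the covariance on the observed coordinates. The last term enlarges it to accommodate the current row, and the denominator limits the influence of that row. One step costs $O(p^3)$ arithmetic operations.

The analysis uses two potentials. The growth of $\log\det J_t$ bounds $d$ in terms of $a$. The positivity of $\operatorname{Tr}(ZJ_t)$, for a robust scatter matrix $Z$ of the low-rank part, bounds $a$ in terms of the benchmark.

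**Definition 3 (wcMC).** Given $\epsilon,\delta\in(0,1]$ and $\eta\in(0,\delta]$, put $\theta:=\epsilon/20$ and
$$m:=\frac{2\Lambda k}{\theta^2\eta},\quad \lambda:=\frac{s\sigma^2}{\theta\eta},\quad n:=\Big\lceil\frac{4\Lambda mp\log(1+\rho^2/\sigma^2)}{\theta^2\delta s}\Big\rceil,\quad T:=\Big\lceil\frac{4\log(2E)}{\theta^2\eta}\Big\rceil .$$
Start with uniform weights $w_1$ on $[E]$. For $i=1,\dots,T$:

1. Run logdetMC on $n$ fresh rows from $\sum_ew_{i,e}D_e$. Let $C^{(i)}$ be a uniformly random one of $C_1,\dots,C_n$.
2. Draw one fresh row from each domain $e$, and compute $g_{i,e}:=\min\{1,a(C^{(i)},S,x)/\theta\}$ on it.
3. Set $w_{i+1,e}\propto w_{i,e}\exp(\theta g_{i,e})$.

The output $\hat f$ predicts with $f_{C^{(i)}}$ for a uniformly random $i\in[T]$.

## 3 Robustness guarantees

### 3.1 General masks

Let $\Sigma_e:=\mathbb E_{P_e}xx^\top$ when this matrix exists. Let $\mathcal P$ be the set of distributions whose second-moment matrix lies in $\operatorname{conv}\{\Sigma_e\}$. It contains the uncertainty set of Fries et al. (2026).

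**Theorem 1 (Worst-case guarantee for wcMC).** Consider Setting 1 under Assumptions 1 and 2. Let $\tau=\sigma^2/\delta$ and suppose that
$$s\ge\frac{24\Lambda^2k}{\theta^3\delta}.\tag{2}$$
Choose the target class $\mathcal D$ and the parameter $\eta$ in one of two ways.

i) **Mixtures.** Let $\mathcal D:=\operatorname{conv}\{D_1,\dots,D_E\}$ and $\eta:=\delta$.

ii) **Convex hull of covariances.** Suppose that the masks are independent of the rows, with a common law $Q$. Suppose also that $\mathbb E_{P_e}(v^\top x)^4\le\kappa(v^\top\Sigma_ev)^2$ for some $\kappa\ge1$ and all $v,e$. Let $\mathcal D:=\{P\otimes Q:P\in\mathcal P\}$ and $\eta:=\theta^2\delta/(\kappa E)$.

In both cases, with the expectation taken over training,
$$\mathbb E\,\sup_{D\in\mathcal D}\mathcal L_\tau(\hat f;D)\le(1+\epsilon)\,\sigma^2 .$$
The total number of source rows used is at most
$$\frac{c\log(2E)}{\epsilon^2\eta}\Big(E+\frac{\Lambda^2kp\,\log(1+\rho^2/\sigma^2)}{\epsilon^4\,\eta\,\delta\,s}\Big),$$
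and training takes $O(p^3)$ arithmetic operations per row.

Condition (2) involves neither $p$ nor $E$. For fixed $\epsilon,\delta,\Lambda$, statement i) uses $\tilde O(kp+sE)$ observed entries. The domains therefore share the cost $kp$ of learning the subspace.

### 3.2 Uniformly random masks

We now specialize to the kind of masks used in the experiments of Fries et al. (2026). Let
$$\mathrm{opt}_k:=\min_{V^\top V=I_k}\ \max_{e}\ \mathbb E_{P_e}\|x-VV^\top x\|^2$$
be the optimal worst-case reconstruction error for complete data.

**Corollary 2 (Almost all entries may be missing).** Suppose that all masks are independent of the rows and are uniformly random given their size. Their sizes may depend on the domain but are at least $s$, in the sources and in the target, where $s$ satisfies (2) with $\Lambda=1$. Let $\rho^2\ge\max_e\operatorname{Tr}\Sigma_e$ and $p\sigma^2\ge\mathrm{opt}_k$. Then wcMC, applied to subsampled masks, yields completions $\hat x$ with
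$$\mathbb E\,\sup_P\ \mathbb E_P\sum_{j\text{ missing}}\min\{(x_j-\hat x_j)^2,\sigma^2/\delta\}\le(1+\epsilon)\,p\sigma^2 .$$
The supremum is over all mixtures of the $P_e$. Under the kurtosis condition and the choice of $\eta$ in Theorem 1 ii), it is over $\mathcal P$.

For $p\sigma^2=\mathrm{opt}_k>0$, the right-hand side is at most the bound of Fries et al. (2026, Section 4.2). At the price of clipping, the corollary drops incoherence and allows all but $O(k)$ entries of each row to be missing, in the sources as well as the target.

## 4 Extension: exact completion for arbitrary patterns

The masks need not be identically distributed, and the rows need not be independent.

**Setting 2 (A stream of rows).** Labels $z_1,\dots,z_n$ are either i.i.d., or drawn uniformly without replacement from a set of size $N\ge2n-1$. Row $x_t$ is a fixed function of $z_t$. Its mask $S_t$ is drawn from a law $Q_t(\cdot\mid z_t)$, which may depend on all earlier labels and masks. This law satisfies $Q_t(S\mid z)\le\Lambda Q_t(S\mid z')$ for all $S,z,z'$.

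Every deterministic pattern is allowed, with $\Lambda=1$.

### 4.1 Recovery guarantees

Fix a precision $\gamma>0$. We run logdetMC at the levels $i=1,\dots,I:=\lceil\log_2(2n)\rceil$ in parallel, with $\lambda:=\gamma^2$ and $m_i:=8\Lambda k\,2^i$. The *leverage* of entry $j\in S_t$ at a level is $1-\lambda(K_t)_{jj}$.

We predict the entry by $f_{C_t}(j,S_t\setminus j,(x_t)_{S_t\setminus j})$, using the highest level at which its leverage is at most $1/2$. If there is no such level, we predict zero. The prediction $\hat x_{tj}$ does not use $x_{tj}$.

**Theorem 3 (Nearly optimal number of errors).** Consider Setting 2. Suppose that the rows lie in a $k$-dimensional subspace and that $\mathbb E\|x_1\|^2\le\rho^2$. Then
$$\mathbb E\,\#\{(t,j):j\in S_t,\ |\hat x_{tj}-x_{tj}|>\gamma\}\le c\,\Lambda^2k\Big(n+p\,\log(2n)\,\log\big(2+\Lambda kn\rho^2/\gamma^2\big)\Big).$$

The bound does not depend on the number or the arrangement of the observed entries. It implies a guarantee for unobserved entries in the usual distribution-free model.

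**Corollary 4 (Every matrix and every sampling distribution).** Let $X\in\mathbb R^{n\times p}$ have rank at most $k$ and satisfy $\|X\|_F^2\le n\rho^2$. Let $\pi$ be any unknown distribution on $[n]\times[p]$. Suppose that the rows of $X$ are put in uniformly random order, and that we observe the entries at
$$N_{\rm obs}\ge\frac{ck}{\delta}\Big(n+p\log(2n)\log\big(2+kn\rho^2/\gamma^2\big)\Big)$$
independent positions drawn from $\pi$. Then a polynomial-time method predicts the entry at a fresh position from $\pi$ to within $\gamma$, with probability at least $1-\delta$.

The random order is an assumption on the data. It says that the pattern was not chosen with knowledge of which row goes where.

### 4.2 Lower bounds

**Proposition 5 (Necessity of the main terms).**

i) Let $k\le\min\{n,p\}$, $\gamma=1/100$ and $\rho^2=4kp$. Consider any method that predicts each observed entry from all other observed entries. There is an instance of Theorem 3, with i.i.d. rows and a fixed pattern, on which it makes at least $k\max\{n,p\}/2$ errors in expectation.

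ii) Let $k\le2s$, let $p$ be a multiple of $2s$, and let the masks be uniformly random sets of size $s$, independent of the rows. For every $\tau$, there is a Gaussian law on a $k$-dimensional subspace under which every imputer has risk $\mathcal L_\tau\ge\tau k/(8s)$.

By i), Theorem 3 is optimal up to logarithmic factors for fixed $\Lambda$. By ii), Theorem 1 needs $s\ge k/(16\delta)$, and it has no analogue without clipping.

## 5 Discussion

Worst-case completion from partially observed sources is possible in polynomial time, without incoherence or uniform sampling. What the analysis uses in their place is limited dependence between a row and its mask.

The results have limitations. The estimator is an ensemble of ridge imputers that competes with rank-$k$ approximations. It does not return a rank-$k$ factor, and we prove nothing about the maxMC estimator of Fries et al. (2026). The quantities $k,\Lambda,\rho,\sigma$ are inputs, and running times assume exact arithmetic. The constants are large, and we have not tested the method numerically.

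We do not claim that the powers of $\epsilon$ and $\Lambda$, or the power of $\delta$ in the number of rows, are optimal. Theorem 1 ii) also needs more rows than Theorem 1 i), by a factor polynomial in $\kappa E/\epsilon$. We do not know whether this dependence on $E$ can be removed.

## Appendix A. Proofs

### A.1 Additional results

The first lemma is deterministic. Its first part uses the standard leave-one-out identity for ridge regression.

**Lemma 6 (Residuals and leverages).**

i) Let $C\succ0$. For $j\in S$, put $h_j:=1-\lambda K_{jj}$ and $r_j:=x_j-f_C(j,S\setminus j,x_{S\setminus j})$. Then
$$0\le h_j<1,\qquad\sum_{j\in S}h_j=d,\qquad\sum_{j\in S}(1-h_j)^2r_j^2\le\lambda a .$$

ii) In logdetMC, every $J_t$ is positive definite. With $d_t:=d(C_t,S_t)$,
$$\sum_{t=1}^nd_t\le2m\sum_{t=1}^n\min\{a_t,1\}+2mp\log(1+m\rho^2/\lambda).$$

*Proof.* i) We have $0\prec K_S\preceq I/\lambda$ and $\operatorname{Tr}(CK)=|S|-\lambda\operatorname{Tr}K$. This gives the first two claims. Block inversion of $C_S+\lambda I$ gives $(Kx)_j=K_{jj}r_j$. Hence the last sum equals $\lambda^2x^\top K^2x\le\lambda a$.

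ii) Suppose that $J=J_t\succ0$, and drop the index $t$. The matrix $\Pi:=C^{1/2}KC^{1/2}$ has the same nonzero eigenvalues as $C_S(C_S+\lambda I)^{-1}$. Thus $0\preceq\Pi\preceq I$, $\operatorname{Tr}\Pi=d$ and $KCK\preceq K$. For $y:=Kx$, it follows that
$$y^\top(J+K/m)^{-1}y\le y^\top Cy\le a<1+2a .$$
So $J_{t+1}\succ0$, and the matrix determinant lemma gives
$$\log\frac{\det J_{t+1}}{\det J_t}\ge\log\det(I+\Pi/m)-\log\Big(1+\frac a{1+a}\Big)\ge\frac d{2m}-\min\{a,1\}.$$
Sum over $t$ and use $J_{n+1}\preceq J_1+\frac n{m\lambda}I=(1+m\rho^2/\lambda)J_1$. ∎

The next lemma constructs an M-estimator of scatter. The estimator may be singular, so no condition on the distribution is needed.

**Lemma 7 (Robust scatter).** Let $\mu$ be a finite measure with finite second moments on a $k$-dimensional subspace. There is a measurable function $\psi$ with values in $[0,1]$ such that $Z(\mu):=\int\psi(u)uu^\top d\mu(u)$ satisfies
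$$\psi(u)\,uu^\top\preceq(1-\psi(u))\,Z(\mu)\ \text{ for all }u,\qquad\int(1-\psi)\,d\mu\le k .$$
The construction is monotone: $\mu'\le\mu$ implies $Z(\mu')\preceq Z(\mu)$.

*Proof.* Let $Z_0:=\int uu^\top d\mu$. With $\inf\emptyset=\infty$, define recursively
$$q_i(u):=\inf\{q\ge0:uu^\top\preceq qZ_i\},\qquad\psi_i:=\frac1{1+q_i},\qquad Z_{i+1}:=\int\psi_i(u)uu^\top d\mu .$$
We have $Z_1\preceq Z_0$. A smaller $Z_i$ gives a smaller $\psi_i$, and hence a smaller $Z_{i+1}$. So both sequences decrease. Their limits $\psi$ and $Z$ satisfy $Z=\int\psi uu^\top d\mu$ by dominated convergence. The same induction proves monotonicity in $\mu$.

By definition, $\psi_iuu^\top\preceq(1-\psi_i)Z_i$, and this inequality passes to the limit.

Almost every $u$ lies in the range of $Z_0$. By induction, $Z_i$ has this same range, and on it $q_i(u)=u^\top Z_i^+u<\infty$, so that $\psi_i>0$ there. Therefore
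$$\int(1-\psi_i)\,d\mu=\int\psi_iq_i\,d\mu=\operatorname{Tr}(Z_i^+Z_{i+1})\le\operatorname{rank}Z_i\le k .$$
This bound also passes to the limit. ∎

The following proposition is the main step. We write $\mathbb E_t$ for the expectation given all labels and masks before time $t$, and we put $\bar k:=2\Lambda k$.

**Proposition 8 (Oracle inequality for logdetMC).** Consider Setting 2. Let $u_t=u(z_t)$ take values in a $k$-dimensional subspace, with $\mathbb E\|u_1\|^2\le\rho^2$ and
$$\frac1n\sum_{t=1}^n\mathbb E\|(x_t-u_t)_{S_t}\|^2\le v<\infty .$$
For every $\theta\in(0,1/4]$, there are weights $\psi_t\in[0,1]$, each a function of the past and of $z_t$, such that
$$\mathbb E_t(1-\psi_t)\le\frac{\bar k}{\theta m},\qquad\frac{1-2\theta}n\sum_{t=1}^n\mathbb E[\psi_ta_t]\le\frac v\lambda+\frac{2\bar k}m .\tag{3}$$

*Proof.* **Step 1: The comparator.** Let $\nu_t$ be the law of $u_t$ given the past. For i.i.d. labels, put $\mu_t:=\nu_t$. For sampling without replacement, let $\mu_t$ put mass $1/N$ on $u(z)$ for each label $z$ not drawn before time $t$. In both cases, $\mu_t$ is determined by the past, is nonincreasing in $t$, and satisfies $\nu_t/2\le\mu_t\le\nu_t$.

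Put $M:=\theta m/\Lambda$ and apply Lemma 7 to $M\mu_t$. Call the resulting matrix $Z_t$ and the weight function $\phi_t$, and let $\psi_t:=\phi_t(u_t)$. Then
$$Z_{t+1}\preceq Z_t\preceq M\int\phi_t(u)uu^\top d\nu_t,\qquad\operatorname{Tr}Z_1\le M\rho^2,\qquad\mathbb E_t(1-\psi_t)\le\frac{2k}M .\tag{4}$$
The last bound is the first claim in (3).

**Step 2: Decoupling the row from its mask.** Given the past, let $z'$ be a copy of $z_t$ that is independent of $(z_t,S_t)$. Integrating the bound $Q_t(S\mid z)\le\Lambda Q_t(S\mid z')$ shows that, for every nonnegative function $\varphi$, which may depend on the past,
$$\Lambda^{-1}\,\mathbb E_t\varphi(z',S_t)\le\mathbb E_t\varphi(z_t,S_t)\le\Lambda\,\mathbb E_t\varphi(z',S_t).\tag{5}$$
The matrix $K_t$ is a function of the past and of $S_t$. Writing $u':=u(z')$, we obtain from (4) and (5)
$$\frac1m\mathbb E_t\operatorname{Tr}(Z_tK_t)\le\frac\theta\Lambda\,\mathbb E_t\big[\phi_t(u')\,u'^\top K_tu'\big]\le\theta\,\mathbb E_t\big[\psi_tu_t^\top K_tu_t\big].\tag{6}$$

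**Step 3: An inequality for one row.** Drop the index $t$. Put $y:=Kx$ and $b:=(x-u)^\top K(x-u)$. Then
$$2y^\top u=a+u^\top Ku-b,\qquad b\le\|(x-u)_S\|^2/\lambda .$$
Lemma 7 gives $\psi(y^\top u)^2\le(1-\psi)\,y^\top Zy$. By the inequality of arithmetic and geometric means,
$$2\theta\psi\,y^\top u\le2\theta\sqrt{\psi(1-\psi)\,y^\top Zy}\le\frac{y^\top Zy}{1+2a}+\theta^2\psi(1-\psi)(1+2a).$$
The last term is at most $\theta^2(1-\psi)+2\theta^2\psi a$. Hence
$$\frac{y^\top Zy}{1+2a}\ge\theta\psi\big[(1-2\theta)a+u^\top Ku-b\big]-\theta^2(1-\psi).\tag{7}$$

**Step 4: Summation.** By (1),
$$\operatorname{Tr}(Z_tJ_{t+1})=\operatorname{Tr}(Z_tJ_t)+\frac1m\operatorname{Tr}(Z_tK_t)-\frac{y_t^\top Z_ty_t}{1+2a_t}.$$
Since $J_{t+1}\succ0$, the left-hand side is nonnegative. For $t<n$, it is at least $\operatorname{Tr}(Z_{t+1}J_{t+1})$. Summing over $t$ gives
$$\sum_t\frac{y_t^\top Z_ty_t}{1+2a_t}\le\operatorname{Tr}(Z_1J_1)+\frac1m\sum_t\operatorname{Tr}(Z_tK_t).$$
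Moreover, $\operatorname{Tr}(Z_1J_1)\le Mn/m^2\le\theta n/m$.

Insert (7) and take expectations. All terms are integrable because $K_t\preceq I/\lambda$. By (6), the terms $\theta\psi_tu_t^\top K_tu_t$ absorb the last sum. What remains is
$$\theta(1-2\theta)\sum_t\mathbb E[\psi_ta_t]\le\frac{\theta nv}\lambda+\frac{\theta n\bar k}m+\frac{\theta n}m .$$
Divide by $\theta n$ and use $\bar k\ge1$. ∎

### A.2 Proof of Theorem 1

Note that $\theta\le1/20$. Let $g:=\min\{1,a/\theta\}$ be evaluated on a fresh pair $(x,S)$.

**Step 1: One round.** Condition on the rounds before round $i$. The rows of round $i$ follow Setting 2 with i.i.d. labels $z=(e,x)$. Apply Proposition 8 with $u(z)=u_e(x)$ and $v=s\sigma^2$. Our parameters satisfy $v/\lambda=\theta\eta$ and $\bar k/m=\theta^2\eta$, so
$$\mathbb E(1-\psi_t)\le\theta\eta,\qquad\frac1n\sum_t\mathbb E[\psi_ta_t]\le\frac{1+2\theta}{1-2\theta}\,\theta\eta\le(1+5\theta)\theta\eta .$$
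The pair $(x_t,S_t)$ is independent of $C_t$, and $\min\{1,a_t/\theta\}\le\psi_ta_t/\theta+1-\psi_t$. Therefore $G_{i,e}:=\mathbb E_{D_e}[g\mid C^{(i)}]$ satisfies
$$\mathbb E\sum_ew_{i,e}G_{i,e}\le(1+6\theta)\eta .\tag{8}$$

In the same way, $\frac1n\sum_t\mathbb E\min\{a_t,1\}\le3\theta\eta$. By (2), $m/\lambda=\bar k/(\theta s\sigma^2)\le1/\sigma^2$. Lemma 6 ii), condition (2) and the choice of $n$ now give
$$\frac1n\sum_t\mathbb E\,d_t\le\frac{6\bar k}\theta+\frac{2mp}n\log(1+\rho^2/\sigma^2)\le\frac{\theta^2\delta s}\Lambda .$$
By Assumption 1, the mask law of every $D\in\mathcal D$ is at most $\Lambda$ times the mask law of round $i$. Hence
$$\mathbb E\,\sup_{D\in\mathcal D}\ \frac1T\sum_i\mathbb E_D\,d(C^{(i)},S)\le\theta^2\delta s .\tag{9}$$

**Step 2: The worst domain.** For $g\in[0,1]$, we have $e^{\theta g}\le1+(e^\theta-1)g$. Applying this to the normalizing constants of the weights gives
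$$\theta\max_e\sum_ig_{i,e}\le\log E+(e^\theta-1)\sum_i\sum_ew_{i,e}g_{i,e}.$$
We also have $e^{-\theta g}\le1-(1-e^{-\theta})g$. For each $e$, successive conditioning therefore gives
$$\mathbb E\exp\sum_i\big[(1-e^{-\theta})G_{i,e}-\theta g_{i,e}\big]\le1.$$
Summing over $e$ and using Jensen's inequality, we get
$$\mathbb E\max_e\sum_i\big[(1-e^{-\theta})G_{i,e}-\theta g_{i,e}\big]\le\log E .$$
Let $\bar G:=\max_e\frac1T\sum_iG_{i,e}$. Combine the first and third displays with (8), and use $1-e^{-\theta}\ge\theta/2$. This yields
$$\mathbb E\,\bar G\le e^\theta(1+6\theta)\eta+\frac{4\log E}{\theta T}\le(1+9\theta)\eta .\tag{10}$$

**Step 3: The clipped loss.** In the notation of Lemma 6,
$$\min\{|r_j|,\sqrt\tau\}\le(1-h_j)|r_j|+h_j\sqrt\tau .$$
Square this, use $(\alpha+\beta)^2\le(1+\theta)\alpha^2+(2/\theta)\beta^2$, and sum over $j\in S$. Since the clipped loss is also at most $s\tau$, we obtain
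$$\sum_{j\in S}\min\{r_j^2,\tau\}\le(1+\theta)\min\{\lambda a,s\tau\}+\frac{2\tau}\theta\,d .\tag{11}$$
By (9), the second term contributes at most $2\theta\sigma^2$ to the expected worst-case risk. For the first term, we use the identity
$$\min\{\lambda a,\ s\sigma^2/\eta\}=(s\sigma^2/\eta)\,g .\tag{12}$$

**Proof of i).** Here $s\tau=s\sigma^2/\eta$, and expectations are linear in $D$. By (10)–(12), the expected worst-case risk is at most
$$\big[(1+\theta)(1+9\theta)+2\theta\big]\sigma^2\le(1+\epsilon)\sigma^2 .$$

**Proof of ii).** Fix $C$ and $S$. Put $Y:=\lambda x^\top Kx$ and $V_e:=\mathbb E_{P_e}Y=\lambda\operatorname{Tr}(K\Sigma_e)$. Define the levels
$$H:=s\tau,\qquad H':=EH/\theta,\qquad H'':=\kappa H'/\theta=s\sigma^2/\eta .$$
The variable $Y$ is a sum of squares of linear forms. Minkowski's inequality therefore gives $\mathbb E_{P_e}Y^2\le\kappa V_e^2$.

Let $\beta:=\min\{1,H'/V_e\}$, with $\beta=1$ if $V_e=0$. Since $\min\{Y,H''\}\ge\beta Y-\beta^2Y^2/H''$, we have
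$$\mathbb E_{P_e}\min\{Y,H''\}\ge\beta V_e\Big(1-\frac{\kappa\beta V_e}{H''}\Big)\ge(1-\theta)\min\{V_e,H'\}.$$
Now let $P\in\mathcal P$ have second-moment matrix $\sum_ew_e\Sigma_e$. By Jensen's inequality,
$$\mathbb E_P\min\{Y,H\}\le\min\Big\{\sum_ew_eV_e,\ H\Big\}\le\sum_e\Big(w_e+\frac\theta E\Big)\min\{V_e,H'\}.$$
The second inequality is clear if all $V_e\le H'$. Otherwise, one summand is at least $\theta H'/E=H$.

Combine the last two displays, average over $S\sim Q$ and over the rounds, and apply (12). Uniformly over $P\in\mathcal P$,
$$\frac1T\sum_i\mathbb E_{P\otimes Q}\min\{\lambda a(C^{(i)},S,x),s\tau\}\le\frac{1+\theta}{1-\theta}\cdot\frac{s\sigma^2}\eta\,\bar G .$$
By (10) and (11), the expected worst-case risk is at most
$$\Big[\frac{(1+\theta)^2(1+9\theta)}{1-\theta}+2\theta\Big]\sigma^2\le(1+20\theta)\sigma^2=(1+\epsilon)\sigma^2 .$$

In both cases, the algorithm uses $T(n+E)$ rows, which gives the stated count. ∎

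### A.3 Proof of Corollary 2

Replace each source mask by a uniformly random subset of size $s$. The new masks are uniform and independent of the rows, so $\Lambda=1$. Let $V$ attain $\mathrm{opt}_k$, and put $u_e(x):=VV^\top x$. Then $\mathbb E\|u_e(x)\|^2\le\rho^2$ and
$$\mathbb E\|(x-u_e(x))_S\|^2=\frac sp\,\mathbb E\|x-VV^\top x\|^2\le s\sigma^2 .$$
So Theorem 1 applies.

In a target row, predict from a uniformly random set $\omega$ of $s-1$ observed entries. Condition on the number of missing entries, and let $j$ be a uniformly random missing coordinate. By symmetry, $(\omega,j)$ is distributed as $(S\setminus j,j)$, where $S$ is a uniform set of size $s$ and $j$ is uniform in $S$. The mean clipped error per missing entry thus equals $\mathcal L_\tau$, and there are at most $p$ missing entries. ∎

### A.4 Proof of Theorem 3

Use superscripts for the levels. Apply Proposition 8 at level $i$, with $u_t=x_t$, $v=0$, $\theta=1/4$ and $m_i=4\bar k\,2^i$. This gives
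$$\mathbb E_t(1-\psi_t^{(i)})\le2^{-i},\qquad\sum_t\mathbb E[\psi_t^{(i)}a_t^{(i)}]\le2^{-i}n .\tag{13}$$
Let $L:=\log(1+m_I\rho^2/\gamma^2)$. Since $\min\{a,1\}\le\psi a+1-\psi$, Lemma 6 ii) yields
$$\sum_t\mathbb E\,d_t^{(i)}\le16\bar kn+8\bar k\,2^ipL .\tag{14}$$

Let $A_t^{(i)}$ be the set of entries of row $t$ predicted at level $i$, and let $A_t^{(0)}$ be the set of entries with no admissible level. These sets are functions of the past and of $S_t$. For $0\le i<I$, every entry of $A_t^{(i)}$ has leverage above $1/2$ at level $i+1$. Hence
$$|A_t^{(i)}|\le2d_t^{(i+1)}\quad(0\le i<I),\qquad|A_t^{(I)}|\le p .\tag{15}$$

Let $B_t^{(i)}$ be the number of errors larger than $\gamma$ in $A_t^{(i)}$. For $i\ge1$, these entries have leverage at most $1/2$ at level $i$. By Lemma 6 i), their squared errors sum to at most $4\lambda a_t^{(i)}$. As $\lambda=\gamma^2$, we get
$$B_t^{(i)}\le\min\{4a_t^{(i)},|A_t^{(i)}|\}\le4\psi_t^{(i)}a_t^{(i)}+(1-\psi_t^{(i)})\,|A_t^{(i)}| .$$
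By (5) and (13),
$$\mathbb E\big[(1-\psi_t^{(i)})|A_t^{(i)}|\big]\le\Lambda2^{-i}\,\mathbb E|A_t^{(i)}| .$$
For $i=0$, we use $B_t^{(0)}\le|A_t^{(0)}|$. Summing over $t$ and $i$ with (13)–(15), the expected number of errors is at most
$$4n+\sum_{i=0}^{I-1}2\Lambda2^{-i}\big(16\bar kn+16\bar k\,2^ipL\big)+\Lambda2^{-I}np\ \le\ 4n+64\Lambda\bar kn+32\Lambda\bar kpLI+\Lambda p .$$
Since $m_I\le32\Lambda kn$, this is the claimed bound. ∎

### A.5 Proof of Corollary 4

Split the row positions into two blocks of size at most $\lceil n/2\rceil$, and run the method of Section 4.1 separately on each block. For any fixed pattern, each block follows Setting 2 with $N=n$ and $\Lambda=1$. Let $B$ be the sum of the two bounds from Theorem 3.

If the fresh position has been observed, return its value. Otherwise, add it to the pattern and predict it. This is possible because the prediction uses only earlier rows and the other entries of the same row.

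The $N_{\rm obs}+1$ positions are exchangeable and independent of the row order. Given their multiset, each of them is equally likely to be the fresh one, and an error can occur only at a position that appears once. The error probability is therefore at most $B/(N_{\rm obs}+1)\le\delta$. ∎

### A.6 Proof of Proposition 5

**Proof of i).** Suppose first that $n\ge p$. Let the first $k$ coordinates be independent standard normal variables and the others zero. Observe the first $k$ coordinates of each row. These $kn$ entries are independent, so each is predicted to within $\gamma$ with probability less than $1/2$.

Now suppose that $p>n$. Let $x_t=A\xi_t$, where $A\in\mathbb R^{p\times k}$ and $\xi_t\in\mathbb R^k$ have independent standard normal entries. Observe the first $k$ rows completely, and nothing else.

Condition on $\xi_1,\dots,\xi_k$ and on all observed entries except $x_{tj}$. Then $x_{tj}$ is Gaussian, and its standard deviation is the distance from $\xi_t$ to the span of the other $k-1$ vectors. This distance is distributed as $|N(0,1)|$, so it is below $0.1$ with probability at most $0.08$. If it is at least $0.1$, any prediction is within $\gamma$ with conditional probability at most $0.08$.

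The expected number of errors is thus at least $0.84\,kp$. By Markov's inequality, $\|A\|_F^2>4kp$ has probability at most $1/4$. So some fixed $A$ with $\|A\|_F^2\le4kp$ causes at least $kp/2$ errors in expectation.

**Proof of ii).** Choose $k$ disjoint blocks of $b:=p/(2s)$ coordinates. Let all entries of a block equal one $N(0,4\tau)$ variable, independently across blocks, and let the remaining entries be zero.

A uniformly random $j\in S$ lies in a block with probability $k/(2s)$. Given this, $S\setminus j$ avoids that block with probability at least
$$1-\frac{(s-1)(b-1)}{p-1}\ge\frac12 .$$
In that case, $x_j$ is independent of the input of the imputer, and the error exceeds $\sqrt\tau$ with probability at least $1/2$. Hence $\mathcal L_\tau\ge\tau k/(8s)$. ∎
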